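# One Wasted Contact per Peer: The Optimal Sojourn Time of Heavily Loaded P2P Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer that makes random contacts at unit rate needs about $m$ time units to collect a file of $m$ chunks. Mode-suppression, which keeps all chunks nearly equally frequent, comes close to this value in simulations. We determine how close any policy can come, in the limit where the arrival rate $\lambda$ grows while $m$ and the seed rate stay fixed. With one source per contact, the optimal mean sojourn time is $m+1+o(1)$ for large $m$. The lower bound holds for every policy. The upper bound comes from a policy that is stable at all arrival rates and deliberately keeps some chunks rare and others popular. Such imbalance is necessary: every policy that equalizes chunk frequencies needs at least $m+5/2-O(1/m)$. Mode-suppression with any threshold $T=o(\lambda)$ needs at least $m+(1/4-o(1))\ln m$. With a fixed number $d\ge2$ of sources per contact, the optimum is $m+o(1)$, while equalizing policies need at least $m+1/(2^d-1)-O(1/m)$.

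## I. Introduction

In a peer-to-peer (P2P) swarm, peers collect the chunks of a file from one another, and a seed guarantees that no chunk is lost. If peers leave on completion, the choice of which chunk to transfer matters. Under random selection or rarest-first, one chunk can almost disappear, and the swarm is unstable once peers arrive faster than the seed uploads [2].

Reddyvari, Parag and Shakkottai [1] remove this instability by *mode-suppression* (MS). This policy withholds the most frequent chunks whenever they lead the least frequent chunk by $T$ copies. They prove that MS is stable at every arrival rate, and they bound its sojourn time under heavy load by a quantity of order $Tm^4$. Their simulations give sojourn times near the benchmark $m$, especially when a peer may choose among the chunks of three sources.

We ask what the true benchmark is, and whether a policy that aims at equal chunk frequencies can reach it.

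### A. Related Work on Sojourn Times

Other stabilizing policies include the common chunk protocol [3], group suppression [4], and rarest-first with probabilistic mode-suppression [5]. For the last of these, [5] proves a sojourn time bound of degree six in $m$ and observes linear growth numerically.

Closest to our question are analyses of deterministic models. Massoulié and Vojnović [6] show that, when peers are handed a chunk on arrival, the equilibrium sojourn time is asymptotic to $m$. Lin, Fan, Lui and Chiu [7] sharpen this estimate, and study how coding and multiple requests ease the wait for the last chunks. Equilibrium calculations of this kind suggest a logarithmic excess for random selection. Our lower bounds assume neither symmetry among chunk profiles nor convergence to an equilibrium, and our upper bound identifies the optimum over all policies up to an additive $o(1)$.

We borrow three ideas from Oğuz, Anantharam and Norros [3]: starting a new peer on an uncommon chunk, delaying departures that would remove a scarce chunk, and giving the Lyapunov function one term for each chunk that may become scarce. The fluid limit method is standard [8].

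### B. Main Results

Sojourn time exceeds $m$ by the number of contacts that bring nothing. With one source, contacts with empty peers cost each peer one unit on average, whatever the policy. Our main result is that all other waste can be removed for large files.

The *wish-list* policy gives each peer a private download order. A peer's first chunk is one that few others hold, so the peer is useful at once. Its last chunks are ones that nearly everyone holds, so it finishes without waiting. A safeguard based on chunk frequencies, the information that MS uses, provides stability. The safeguard becomes inactive under heavy load.

Conversely, a policy that comes within $\epsilon$ of $m+1$ under heavy load must keep the mean frequency of its rarest chunk at most $\epsilon$. *Balanced* policies, which equalize the frequencies, lose a constant. With one source, MS loses an amount that grows with $m$.

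**Table I. Mean sojourn time as $\lambda\to\infty$.** Error terms refer to large $m$ with $d$ fixed, and $\tilde O$ hides powers of $\ln m$.

| Policy | One source | $d\ge2$ sources |
|---|---|---|
| Wish-list (Theorem 10) | $\le m+1+\tilde O(m^{-1/3})$ | $\le m+\tilde O(m^{-d/3})$ |
| Any (Theorem 11) | $\ge m+1$ | $\ge m$ |
| Balanced (Theorem 12) | $\ge m+\frac52-O(1/m)$ | $\ge m+\frac1{2^d-1}-O(1/m)$ |
| MS, $T=o(\lambda)$ (Theorem 13) | $\ge m+(\frac14-o(1))\ln m$ | as for balanced |

The last row covers the threshold $T=2m$ recommended in [1].

## II. System Model

We use the model of [1]. The file has $m\ge2$ chunks. Empty peers arrive as a Poisson process of rate $\lambda$ and leave as soon as they hold all chunks.

### A. Contact Processes

Each peer makes contacts at the times of a Poisson process of rate 1. At a contact it samples $d$ *sources* independently and uniformly from the peers present, itself included. A chunk is *offered* if some source holds it. The peer may download one offered chunk that it lacks. If it downloads nothing, the contact is *wasted*. At rate $U>0$, the seed picks a uniform peer and may give it one chunk.

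A *policy* decides which chunk, if any, is transferred. It may be randomized, and it may depend on $\lambda$ and on the entire past.

### B. State Space

Let $X_S$ be the number of peers whose chunk set is $S\subsetneq[m]$, and put

$$N=\sum_SX_S,\qquad Y_j=\sum_{S\ni j}X_S,\qquad \pi_j=\frac{Y_j}N,\qquad \varphi(M)=\frac1N\sum_{S\cap M=\emptyset}X_S .$$

Thus $\varphi(M)$ is the fraction of peers that hold no chunk of $M$. When $N=0$ we set $\pi_j=0$ and $\varphi=1$. Overlines and underlines denote maxima and minima over $j$.

### C. State Transitions

Let $H_{S,j}(t)$ be the rate per peer at which peers with chunk set $S$ download $j$ from other peers. Every policy satisfies

$$\sum_{j\notin S}H_{S,j}\le1-\varphi(S^c)^d.\tag{1}$$

A *steady state* is a stationary version of $(X,H)$. Its mean sojourn time is $W=\mathbb EN/\lambda$, by Little's law. Our lower bounds apply to every steady state.

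Equating the rates of crossings between $N=i$ and $N=i+1$ gives $\lambda\mathbb P(N=i)\le(i+1+U)\mathbb P(N=i+1)$. Hence

$$\mathbb E\frac1{N+1}\le\frac{1+U}\lambda.\tag{2}$$

A family of policies indexed by $\lambda$ is *balanced* if $\mathbb E[\overline\pi-\underline\pi]\to0$ as $\lambda\to\infty$. A policy is *suppression-only* if at each instant it forbids a set of chunks, the same for all peers, and a peer chooses uniformly among the other offered chunks that it lacks.

MS is the suppression-only policy that forbids $\{j:Y_j=\overline Y\}$ when $\overline Y-\underline Y\ge T$, for an integer $T\ge1$. The seed obeys the same restriction. A download of $j$ raises each difference $Y_j-Y_i$ by one, whether or not the receiver leaves, and changes no difference between other chunks. So $\overline Y-\underline Y\le T$ in every state reachable from the empty one. The seed can empty the system from any state, so these states carry the stationary law. By (2), MS is balanced whenever $T=o(\lambda)$.

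## III. Wish-List Policy

In Sections III–V, $m$ is larger than a suitable absolute constant. Put

$$k=\lceil m^{1/3}\rceil,\qquad b=\lceil\ln^2m\rceil,\qquad r=b+2 .$$

Declare $k$ chunks *rare* (R), $k$ chunks *popular* (P), and the rest *ordinary* (O). On arrival, a peer draws a list of all chunks with the following pattern, in which exponents denote repetition:

$$\underbrace{\mathsf R\ \ \mathsf O^{k}\ \ \mathsf P^{k-r}\ \ \mathsf O^{m-3k-3kb}}_{\text{head}}\ \ \ \mathsf R^{k-1}\ \ \mathsf O^{3kb}\ \ \ \underbrace{\mathsf P^{r}}_{\text{reserve}} .$$

The slots of each class are filled by an independent uniform permutation of that class. The first chunk on the list is the peer's *token*.

A *newcomer* is a peer that holds no rare chunk. A *senior* is a peer that holds at least $m-2$ chunks, and all other peers are *juniors*.

Let $q_j=1/k$ for rare $j$ and $q_j=1$ otherwise. Put $\theta=10^{-4}$ and $\theta_j=\theta q_j$. The set of *scarce* chunks is $D=\{j:Y_j<\theta_jN\}$. A peer is *blocked* if it holds $m-1$ chunks and one of them is scarce.

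> **Algorithm 1: Wish-list policy at a contact**
>
> If $D=\emptyset$, make a greedy move. Otherwise a senior makes a rescue move, and a junior chooses between the two moves by a fair coin.
>
> *Greedy move.* If the peer is a newcomer and the first source holds that source's own token, download this token. Otherwise download the earliest chunk on the peer's list that is missing and offered, if there is one.
>
> *Rescue move.* Unless the peer is blocked, download a uniform chunk among those that are scarce, missing and offered, if there is one.

A contact from the seed counts as an offer of all chunks with no token. We call the first clause of the greedy move the *token rule*. Each peer uses it at most once.

A peer's *type* is the pair $(\sigma,S)$ of its list and its chunk set. The type counts form a Markov chain, which we consider on the states reachable from the empty one. It does not explode, since each peer makes at most $m$ downloads.

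### A. Properties of the Scarce Set

**Lemma 1.** The following hold in every state with $N\ge1$.

1. If $j$ is scarce, no holder of $j$ can depart.
2. If $D\ne\emptyset$, there is $j\in D$ such that all but at most $2\theta N$ peers lack $j$ and are not blocked.
3. The total download rate is positive and at least $\underline Y/4$.
4. $X_{\{j\}^c}\le(Y_j+1)/\theta_j+\theta N$ for every $j$.
5. If $Y_j+1\le\theta_jN/4$, then $Y_j$ increases at rate at least $(U+Y_j)/(4m)$.

*Proof.* Part 1 follows from blocking.

For part 2, if $D=\{j\}$, no peer that lacks $j$ is blocked. If $D$ contains two chunks, no peer that lacks both is blocked, and at most $2\theta N$ peers hold either.

For part 3, each peer counted in part 2 downloads at rate at least $(U+\underline Y)/(2N)$. When $D=\emptyset$, every peer does.

We prove part 4 by induction over transitions. If $j$ is not scarce before a transition, then afterwards $X_{\{j\}^c}$ is at most the old $N$. This is at most the old $Y_j/\theta_j$, and $Y_j$ drops by at most one.

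Suppose instead that $j$ is scarce. Then $Y_j$ does not drop. A departure must come from $\{j\}^c$, so it lowers the left side by 1 and the right side by $\theta$. A peer can enter $\{j\}^c$ only by a rescue move that brings a scarce chunk $i\ne j$. All peers in $\{j\}^c$ hold $i$, so afterwards $X_{\{j\}^c}\le\theta N+1$. This proves part 4.

In part 5, $j$ is scarce, and part 4 gives $Y_j+X_{\{j\}^c}\le N/2$. Each remaining peer downloads $j$, and stays, at rate at least $(U+Y_j)/(2mN)$. ∎

By part 3, the empty state can be reached from every state. So the chain is irreducible.

## IV. Stability Region of the Wish-List Policy

**Foster–Lyapunov criterion with moment bound** (see [2, Appendix]). *Let $Q$ generate an irreducible, non-explosive Markov chain on a countable space. Let $V,f,g\ge0$ satisfy $QV\le-f+g$. Suppose that $V$ has finite sublevel sets and that $\{f<g+1\}$ is finite. Then the chain is positive recurrent, and $\mathbb Ef\le\mathbb Eg$ in steady state.*

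In this section, constants may depend on $m$ and $U$ but not on $\lambda$. Put $\kappa=\min\{1,U/2\}/(8m)$ and $\Lambda=7(\lambda+1)/\kappa$. We use

$$V=\sum_j\Phi_j+AF^2,\qquad \Phi_j=\frac{(N+\Lambda)^3}{Y_j+1},\qquad F=\sum_j(N-Y_j),$$

where $A$ is chosen below. The term $\Phi_j$ falls when chunk $j$ is being rescued. The term $F^2$ falls when all chunks are available and the swarm is large.

**Theorem 2.** For all sufficiently large $m$, the wish-list policy is positive recurrent for all $\lambda,U>0$ and $d\ge1$. Moreover, $\mathbb EN^2\le C\lambda^2$ for $\lambda\ge1$.

*Proof.* Arrivals contribute at most $7\lambda\Phi_j/\Lambda\le\kappa\Phi_j$ to $Q\Phi_j$. For the other transitions we distinguish two regions.

*Region 1: $Y_j+1\le\theta_jN/4$.* By Lemma 1, $Y_j$ cannot fall, and it rises at rate at least $(U+Y_j)/(4m)$. Each rise lowers $\Phi_j$ by $\Phi_j/(Y_j+2)$. Hence $Q\Phi_j\le\kappa\Phi_j-2\kappa\Phi_j$.

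*Region 2: $Y_j+1>\theta_jN/4$.* Holders of $j$ depart at rate at most $(1+U)Y_j$, and each such departure raises $\Phi_j$ by at most $\Phi_j/Y_j$. Hence $Q\Phi_j\le(2+U)\Phi_j$. In this region $Y_j+1\ge\theta_j(N+1)/8$.

In both regions, therefore,

$$Q\Phi_j\le-\kappa\Phi_j+C_1N^2+\frac{C_1\Lambda^3}{N+1}.$$

An arrival raises $F$ by $m$, a download lowers it by 1, and $N\le F\le mN$. Lemma 1 gives

$$QF^2\le\lambda m^2(2N+1)-N\underline Y/4 .$$

By the inequality of arithmetic and geometric means,

$$\frac{\kappa N^3}{\underline Y+1}+\frac A4N(\underline Y+1)\ge\sqrt{\kappa A}\,N^2 .$$

Choose $\sqrt{\kappa A}=mC_1+2$. Absorbing the terms linear in $N$, we obtain

$$QV\le-N^2+C\Lambda^2+\frac{C\Lambda^3}{N+1}.$$

The criterion and (2) give both claims. ∎

## V. Scaling of Swarm Size and Sojourn Time

From now on, $C$ denotes constants that depend at most on $d$.

### A. The Heavy-Load Limit

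This subsection applies to every policy and every $m\ge2$. Write $p_\sigma$ for the probability of list $\sigma$, and define the rates $H$ for each type. For a policy without lists, $\sigma$ takes a single value.

**Lemma 3.** Fix $m,d,U$, and take steady states with $\lambda\to\infty$ and $W$ bounded. Along a subsequence, $(X/\lambda,H)$ converges in law to a stationary pair $(x,h)$ indexed by $t\in\mathbb R$. The convergence is locally uniform for $x$ and weak-$*$ in $L^\infty$ for $h$. The paths of $x$ are locally Lipschitz, and almost everywhere

$$\dot x_{\sigma,S}=p_\sigma1_{\{S=\emptyset\}}+\sum_{j\in S}x_{\sigma,S\setminus j}\,h_{\sigma,S\setminus j,j}-x_{\sigma,S}\sum_{j\notin S}h_{\sigma,S,j}.\tag{3}$$

Along this subsequence, the total mass $n=\sum x_{\sigma,S}$ satisfies $\mathbb En\le\liminf W$. If $\mathbb EN^2=O(\lambda^2)$, then $W\to\mathbb En$.

*Proof.* On a bounded interval, $N$ is at most its initial value plus the number of arrivals, so $\sup N/\lambda$ is tight. The process $X/\lambda$ satisfies the integral form of (3) up to two errors. One is a seed term of size $O(U/\lambda)$. The other is a martingale whose quadratic variation is $O(1/\lambda)$ in probability. Hence $X/\lambda$ is tight, and its limits are locally Lipschitz.

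The rates lie in the unit ball of $L^\infty(\mathbb R)$, which is compact and metrizable in the weak-$*$ topology. The product of a locally uniformly convergent factor and a weak-$*$ convergent factor passes to the limit under the integral. This gives (3). The last two claims follow from Fatou's lemma and uniform integrability. ∎

We write $y_j$ for the limit of $Y_j/\lambda$, and keep the symbols $\pi_j$ and $\varphi$. By Fatou's lemma, almost surely

$$\liminf_{t\to-\infty}n(t)<\infty\quad\text{and}\quad\liminf_{t\to+\infty}n(t)<\infty.\tag{4}$$

Given the path $(x,h)$, a *tagged peer* arriving at time $s$ draws a list, starts empty, and downloads at the rates $h(t)$. Let $P_s$ denote its law.

**Lemma 4.** Almost surely, the following hold at all times $t$.

1. For every type $\xi$,
$$x_\xi(t)\ge\int_{-\infty}^tP_s(\text{the type at time }t\text{ is }\xi)\,ds.\tag{5}$$
2. For $1\le i\le m$, the mass with list $\sigma$ and fewer than $i$ chunks is at least $ip_\sigma$. In particular, $n\ge m$.
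3. Let $\mathcal A$ be a set of types that is closed under deleting chunks, and on which the download rate is bounded away from zero. Then (5) is an equality on $\mathcal A$. If, for every $s$, the time spent in $\mathcal A$ is stochastically dominated by one random variable of mean $\tau$, then the mass in $\mathcal A$ is at most $\tau$.

*Proof.* Given $h$, equation (3) is linear. So $x_\xi(t)$ is the integral in (5) over $[t_0,t]$ plus a nonnegative contribution from $x(t_0)$. This proves part 1.

The number of downloads by age $a$ is dominated by a Poisson variable of mean $a$, and $\int_0^\infty\mathbb P(\mathrm{Poi}(a)<i)\,da=i$. This proves part 2.

In part 3, the contribution from $x(t_0)$ vanishes along a sequence $t_0\to-\infty$ supplied by (4). Integrating the tail of the dominating variable gives the bound $\tau$. ∎

Since $n\ge m$, the frequencies and $\varphi$ are continuous at the limit. In particular, (1) holds for $(x,h)$.

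### B. The Safeguard Becomes Inactive

For the rest of Section V we consider the wish-list policy, to which Lemma 3 applies by Theorem 2. For each fixed $D$, the download rates are a continuous function $h^D$ of the type frequencies. Taking weak-$*$ limits of the indicators of the scarce set gives

$$h(t)=\sum_D\alpha_D(t)\,h^D(x(t)).$$

Here $\alpha(t)$ is a probability vector supported on the sets that satisfy

$$\{j:\pi_j<\theta_j\}\subseteq D\subseteq\{j:\pi_j\le\theta_j\}.\tag{6}$$

Thus a tagged peer makes contacts at rate 1. At each contact it independently draws $D$ from $\alpha(t)$ and its sources from $x(t)/n(t)$, and then follows Algorithm 1. All statements below hold for almost every path. Put $c=\theta/32$.

**Lemma 5.** $\pi_j\ge cq_j$ for all $j$ and all times.

*Proof.* The limit of Lemma 1, part 4, is $x_{\{j\}^c}\le y_j/\theta_j+\theta n$. As in part 5 of that lemma, it follows that $\dot y_j\ge y_j/(4m)$ wherever $\pi_j<\theta_j/4$.

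Suppose that $\pi_j<\theta_j/4$ at all times. Then either $y_j$ grows exponentially, or $y_j\equiv0$ and nobody departs. Both contradict (4). So $\pi_j\ge\theta_j/4$ at some time and, by Poincaré recurrence, at arbitrarily early times.

Every maximal interval on which $\pi_j<\theta_j/4$ therefore has a left endpoint. There $y_j\ge\theta_jm/4$, and $y_j$ increases throughout the interval. Wherever $\pi_j<\theta_j/32$, we consequently have $n>8m$. Since $\dot n\le1$, at such times

$$\frac d{dt}\ln\pi_j\ge\frac1{4m}-\frac1n>0 .$$

So $\pi_j$ never falls below $\theta_j/32$. ∎

**Lemma 6.** Let $M$ consist of $\ell\ge1$ non-rare chunks, of which $i$ are popular. Let $I$ be the position of the first chunk of $M$ on a random list. Then

$$\mathbb EI\le2k+1+m(r/k)^i,\qquad \mathbb EI\le Cm/\ell,\qquad\varphi(M)\le\min\{1-c,\,C/\ell\}.$$

*Proof.* We have $I\le2k+1$ unless all $i$ popular chunks lie in the reserve. This gives the first bound. It implies the second when $i\ge\ell/2$, because then $\ell\le2k$, while $k^2\le m$ and $r\le k/2$.

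Otherwise $M$ has at least $\ell/2$ ordinary chunks. The first of these has mean index at most $2m/\ell$ among the ordinary slots. The ordinary slot of index $u$ has position at most $3u$, so the second bound holds again.

Lemma 5 gives $\varphi(M)\le1-c$. For the remaining bound we may assume $\ell\ge3$, so that a peer with no chunk of $M$ is a junior. At rate at least $c/2$, this peer makes a greedy move at which the chunk in position $I$ is offered. Apart from one use of the token rule, each such move brings a chunk in position at most $I$.

The time spent with no chunk of $M$ is therefore dominated by a sum of $I+1$ independent exponentials of rate $c/2$. Lemma 4 gives

$$\varphi(M)\le C\,\mathbb EI/m,\tag{7}$$

which completes the proof. ∎

**Proposition 7.** At all times, $n\le15m$ and $\pi_j>\theta_j$ for every $j$. Hence a tagged peer makes only greedy moves.

*Proof.* *Juniors.* Consider the first $i$ chunks on a junior's list. By Lemma 6 there is a constant $\ell_0$ such that, while more than $k+\ell_0$ of them are missing, a greedy move with one of them on offer occurs at rate at least $2/5$. Afterwards, while any is missing, the rate is at least $c/(2k)$.

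With at most one exception, each such move brings one of these chunks. The time until the peer holds all of them or becomes a senior is thus dominated by a sum of exponentials with mean at most

$$\tfrac52i+Ck^2=\tfrac52i+o(m).\tag{8}$$

Taking $i=m$ shows that the juniors have mass at most $3m$.

*Copies of a chunk.* Chunk $j$ lies in the first $\lfloor m/20\rfloor$ positions with probability at least $q_j/30$. In that case, (8) and Markov's inequality show that by age $m/2$ the peer holds $j$ or has become a senior, with probability at least $3/4-o(1)$. It becomes a senior by age $3m/4$ with probability $o(1)$. Integrating (5) over ages in $[m/2,3m/4]$ gives

$$y_j\ge q_jm/240 .$$

*Seniors.* Let $G$ be the total number of chunks that seniors lack. It lies between their mass and twice their mass. If $G\ge6m$, the seniors have mass at least $3m$, hence at least $n/2$.

In that case, for each $D$ in (6), at least half of the seniors download at rate at least $c/k$. This is immediate for $D=\emptyset$, and otherwise follows from the count in Lemma 1, part 2. Their total download rate is thus at least $3mc/(2k)\ge3$.

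The mass that becomes senior during $[s,t]$ is at most $t-s+3m$. Hence, if $G\ge6m$ throughout $[s,t]$,

$$G(t)\le G(s)+2(t-s+3m)-3(t-s).$$

By (4), such an interval cannot extend to $-\infty$. Taking $s$ to be its left endpoint gives $G\le12m$. Therefore $n\le15m$ and $\pi_j\ge q_j/3600>\theta_j$. ∎

Every type now downloads at rate at least $c/k$, so (5) is an equality for all types. Seniors also need no separate treatment. Thus (7) holds for every $\ell\ge1$, and (8) with $i=m$ bounds the whole sojourn, for every list.

### C. Counting Wasted Contacts

**Lemma 8.** The following hold at all times.

1. For each rare $j$, at most a fraction $3/k$ of the peers have token $j$. At least a fraction $1/(16k)$ have token $j$ and hold it.
2. If $M$ contains $i\ge1$ popular chunks, then $\varphi(M)\le C\big(k/m+(r/k)^i\big)$.
3. If $M$ contains $\ell\ge1$ non-rare chunks and all rare chunks outside a set $J$ of rare chunks, then
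$$\varphi(M)\le\frac{1+Ck/m}m+\frac{C(|J|+1)}{k\ell}.$$

*Proof.* By Lemma 4 and (8), the mass with token $j$ lies between $m/k$ and $3m/k$. A peer is offered its token at rate at least $c/k$, and holds it after at most two offers. So the mass that has token $j$ and lacks it is at most $2/c$. Since $m\le n\le15m$, part 1 follows. Part 2 follows from (7) and Lemma 6.

For part 3, note that at most a fraction $Ck/m$ of all peers lack their own token. A newcomer therefore obtains a rare chunk at rate at least $1-Ck/m$. So the newcomers with list $\sigma$ have mass at most $(1+Ck/m)p_\sigma\le2p_\sigma$. They account for the first term.

Any other peer with no chunk of $M$ obtained its first rare chunk in $J$. For this to happen, its first source must have had a token in $J$ or lacked its own token. By part 1, a newcomer makes such a download at rate at most

$$\gamma=3|J|/k+Ck/m\le C(|J|+1)/k .$$

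The flow of such peers with list $\sigma$ is at most $2p_\sigma\gamma$ at every time. Define $I$ from the non-rare part of $M$. As in Lemma 6, the further time that such a peer spends with no chunk of $M$ is dominated by a sum of $I+1$ exponentials of rate $c$. Integrating over the time of the first rare download and summing over $\sigma$ bounds their mass by $2\gamma\,\mathbb E(I+1)/c\le C\gamma m/\ell$. Divide by $n\ge m$. ∎

Let $\tau_1$ be the time at which a tagged peer first holds all non-rare chunks of its head. Let $\tau_2$ be the time at which it first holds everything outside its reserve.

**Lemma 9.** The following hold outside an event whose probability decays faster than any power of $m$, uniformly over the path, the list and the arrival time.

1. All but at most $b+2$ contacts up to $\tau_1$ bring a non-rare chunk of the head.
2. All but at most $b$ contacts up to $\tau_2$ bring a chunk outside the reserve.

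*Proof.* We use one estimate twice. Let $\ell\le m$ be a nonincreasing integer counter. Suppose that trials are made while $\ell\ge1$, and that each fails with conditional probability at most $\beta_\ell=\min\{1-c,C/\ell\}$. Suppose also that every successful trial lowers $\ell$, with at most two exceptions.

Each value of $\ell$ then carries at most three runs of failures, and each run is conditionally dominated by a geometric variable. The total number $Z$ of failures satisfies

$$\mathbb E(1+c/2)^Z\le\prod_{\ell=1}^m\left(\frac{1-\beta_\ell}{1-(1+c/2)\beta_\ell}\right)^3\le\prod_{\ell=1}^m(1+\beta_\ell)^3\le m^{C}.\tag{9}$$

Since $b\ge\ln^2m$, the probability that $Z>b$ decays faster than any power of $m$.

For part 1, let $\ell$ count the missing non-rare chunks of the head. A contact fails if none of them is offered, and Lemma 6 bounds this probability. A successful contact lowers $\ell$ unless it brings the peer's own token or uses the token rule. So (9) proves part 1.

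After $\tau_1$, every offer of a missing rare chunk results in a rare download. If $i$ rare chunks are missing, a contact offers one with probability at least $i/(16k)$. This follows from Lemma 8, part 1, because peers with different tokens form disjoint groups. The expected number still missing after $kb$ further contacts is at most $ke^{-b/16}$.

We may therefore assume that part 1 holds and that all rare chunks are obtained within these $kb$ contacts. Until then, the peer takes at most $b+2+kb$ chunks from the block $\mathsf O^{3kb}$. So it lacks at least $k$ chunks of that block for as long as it lacks a rare chunk.

For part 2, let $\ell$ count the missing chunks outside the reserve. Call a contact a trial if $\ell\ge1$ and at least half of these chunks are non-rare. A trial fails if none of the $\ell$ chunks is offered, and otherwise it lowers $\ell$. Lemma 6 and (9) apply. By the preceding paragraph, every contact up to $\tau_2$ is a trial, outside the events already excluded. ∎

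**Theorem 10.** Fix $d\ge1$. For all sufficiently large $m$ and every $U>0$, the wish-list policy satisfies

$$\limsup_{\lambda\to\infty}W\le\begin{cases}m+1+\tilde O(m^{-1/3}),&d=1,\\[2pt] m+\tilde O(m^{-d/3}),&d\ge2.\end{cases}$$

The implied constants depend only on $d$.

*Proof.* By Theorem 2 and Lemma 3, it suffices to bound $\mathbb En$ for every limit. Equality in (5) and stationarity show that $\mathbb En$ is the mean sojourn time of a tagged peer arriving at time 0, averaged over paths.

Fix a path, and let $\nu$ be the number of contacts that this peer makes. Its mean sojourn time is $\mathbb E\nu$. Let $\varphi_i$ be the value of $\varphi$ at its missing set just before contact $i$. A greedy move is wasted exactly when no missing chunk is offered, so

$$\mathbb E\nu=m+\mathbb E\sum_{i\le\nu}\varphi_i^d.\tag{10}$$

Each contact succeeds with probability at least $c/k$, so $\mathbb E\nu^2\le Cm^2k^2$. By Cauchy–Schwarz, the exceptional event of Lemma 9 contributes less than any power of $1/m$ to (10). On its complement we split the sum into three parts.

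*Up to $\tau_1$.* The peer holds at most $b+2$ rare chunks. Let $\ell_i$ be the number of non-rare head chunks missing before contact $i$. Lemma 8, part 3, gives

$$\varphi_i\le\frac{1+Ck/m}m+e_i,\qquad e_i=\frac{Cb}{k\ell_i}.$$

Each value of $\ell_i$ occurs at most $b+3$ times, so $\sum e_i=\tilde O(1/k)$.

*From $\tau_1$ to $\tau_2$.* There are at most $k+3kb+b$ contacts, and at least $r-b=2$ reserve chunks are missing at each. Lemma 8, part 2, gives $\varphi_i=\tilde O(k^{-2})$. The contribution is $\tilde O(k^{1-2d})$, which is $\tilde O(k^{-d})$.

*After $\tau_2$.* At most $r$ chunks are missing, and all are popular. Hence $\varphi_i=\tilde O(1/k)$, and the expected number of contacts is at most $2r$. The expected contribution is $\tilde O(k^{-d})$.

For $d=1$, we conclude that

$$\mathbb E\nu\le m+\frac{1+Ck/m}m\,\mathbb E\nu+\tilde O(1/k).$$

This rearranges to $\mathbb E\nu\le m+1+\tilde O(1/k)$.

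For $d\ge2$, the first part of the sum is at most $C\nu m^{-d}+C(\sum e_i)^d$. Since $\mathbb E\nu\le3m$, we obtain $\mathbb E\nu\le m+O(m^{1-d})+\tilde O(k^{-d})$. ∎

## VI. Lower Bounds on the Sojourn Time

Let $(x,h)$ be a limit from Lemma 3 for an arbitrary family of policies. To bound $\liminf W$ from below, it suffices to bound $\mathbb En$ for every such limit. Write $\langle g\rangle=\mathbb E\int_0^1g(t)\,dt$.

Let $u_\ell$ be the mass that lacks exactly $\ell$ chunks. Let $z_j=n-y_j$, and let $f_j$ be the total rate of downloads of $j$. Since $\dot z_j=1-f_j$, stationarity gives $\langle f_j\rangle=1$. Together with (1), this shows that the rate of waste $w=n-\sum_jf_j$ satisfies

$$\mathbb En=m+\langle w\rangle,\qquad w\ge\sum_Sx_S\,\varphi(S^c)^d.\tag{11}$$

Lemma 4, part 2, applied with $i=1$, with $i=2$, and summed over all $i$, gives

$$u_m\ge1,\qquad u_m+u_{m-1}\ge2,\qquad\sum_jz_j\ge\frac{m(m+1)}2.\tag{12}$$

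### A. Arbitrary Policies

**Theorem 11.** Every steady state satisfies $W\ge m-U/\lambda$. If $d=1$, then

$$W\ge m+1-2U/\lambda .$$

If $d=1$ and $\limsup_{\lambda\to\infty}W\le m+1+\epsilon$, then $\limsup_{\lambda\to\infty}\mathbb E\underline\pi\le\epsilon$.

*Proof.* We may assume $\mathbb EN<\infty$. Downloads occur at mean rate $\lambda m$, so $\lambda m\le\mathbb EN+U$.

For $d=1$, contacts with an empty source occur at total rate $X_\emptyset$ and are wasted. Hence $\lambda m\le\mathbb EN-\mathbb EX_\emptyset+U$. First downloads occur at mean rate $\lambda$, so $\lambda\le\mathbb EX_\emptyset+U$. Adding these inequalities gives the second claim.

A source that holds only $j$ is useless to every holder of $j$. In the limit, (11) and (12) therefore give $w\ge u_m+u_{m-1}\underline\pi\ge1+\underline\pi$. Thus $\mathbb En\ge m+1+\mathbb E\underline\pi$, which proves the last claim. ∎

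### B. Balanced Policies

In the limit of a balanced family, the quantities $\pi_j$, $y_j$ and $z_j$ do not depend on $j$. We drop the index. By (12), $z\ge m/2$.

**Theorem 12.** Fix $d\ge1$. Every balanced family satisfies

$$\liminf_{\lambda\to\infty}W\ge\begin{cases}m+\frac52-O(1/m),&d=1,\\[2pt] m+\frac1{2^d-1}-O(1/m),&d\ge2.\end{cases}$$

*Proof.* We may assume $\mathbb En\le m+3$. We count separately the waste of two disjoint groups of receivers.

*Receivers that lack one chunk.* The departure rate $\delta=1-\dot n$ is at most $u_1(1-(1-\pi)^d)$. Also $1-\pi=z/n\ge m/(2n)$. So these peers waste contacts at rate

$$u_1-\delta\ge\delta\,g(n),\qquad g(v)=\frac1{(2v/m)^d-1}.$$

On $[m,\infty)$, the function $g$ is bounded, decreasing and convex. Stationarity, applied to a primitive of $g$, gives $\langle\dot n\,g(n)\rangle=0$. By Jensen's inequality,

$$\langle u_1-\delta\rangle\ge\langle g(n)\rangle\ge g(m+3)=\frac1{2^d-1}-O(1/m).$$

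This proves the theorem for $d\ge2$.

*All other receivers, when $d=1$.* Count their contacts with an empty source, and with a source whose only chunk they already hold. By (12) and $n\ge m$, these occur at rate at least

$$u_m\frac{n-u_1}n+u_{m-1}\frac{(y-u_1)^+}n\ge1+\pi-\frac{2u_1}m.\tag{13}$$

The mean flow out of each level $\ell$ is 1, so $\langle u_\ell\rangle\ge1$. These means sum to at most $m+3$. Hence $\langle u_1\rangle\le4$, and

$$\langle z\rangle=\frac1m\sum_\ell\ell\,\langle u_\ell\rangle\le\frac{m+1}2+3 .$$

It follows that $\langle\pi\rangle\ge1-\langle z\rangle/m\ge\frac12-O(1/m)$. So (13) has mean at least $\frac32-O(1/m)$. Adding the two contributions completes the proof. ∎

### C. Mode-Suppression

Under a suppression-only policy, a chunk that reaches empty peers quickly reaches every peer that lacks it at least as quickly. Balance limits this speed. New peers therefore cannot concentrate on the chunks that older peers still need.

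**Theorem 13.** Let $d=1$. Every balanced family of suppression-only policies, and in particular MS with $T=o(\lambda)$, satisfies

$$\liminf_{\lambda\to\infty}W\ge m+\left(\tfrac14-o(1)\right)\ln m .$$

The term $o(1)$ tends to zero as $m\to\infty$, uniformly over such families and over $U$.

*Proof.* If $K$ is the set of chunks currently allowed, then for $j\notin S$,

$$H_{S,j}=1_{\{j\in K\}}\sum_{B\ni j}\frac{X_B}{N\,|(B\cap K)\setminus S|}.$$

Hence $H_{S,j}\ge H_{\emptyset,j}$. The sum $\sum_{j\notin S}H_{S,j}$ is the fraction of sources that hold an allowed chunk outside $S$, so it is at most $\sum_jH_{\emptyset,j}$. Both inequalities are linear and pass to $h$. For $M$ disjoint from $S$, they give

$$\sum_{j\in M}h_{S,j}\le\sum_{j\in M\cup S}h_{\emptyset,j}.\tag{14}$$

By balance, the rates $f_j=1-\dot z_j$ are equal, so each is at most $n/m$. On the other hand, $f_j\ge z\,h_{\emptyset,j}$. Therefore

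$$h_{\emptyset,j}\le2n/m^2.\tag{15}$$

Fix $\epsilon\in(0,1/3)$. We may assume $\mathbb En\le m+\ln m$. Let $\mathcal G$ be the event that $n\le(1+2\epsilon)m$ throughout $[-m,m/\epsilon]$. Since $n\ge m$, Markov's inequality gives

$$\mathbb P\big(n(t)>(1+\epsilon)m\big)\le\frac{\ln m}{\epsilon m}.$$

Apply this on a grid of spacing $\epsilon m$ and use $\dot n\le1$. It follows that $\mathbb P(\mathcal G)=1-o(1)$.

Work on $\mathcal G$. Fix $t\in[0,m/\epsilon]$ and a set $M$ of size $\ell\ge\sqrt m\ln m$. Consider a tagged peer whose age at time $t$ is $a\le\epsilon\ell/2$. While it has no chunk of $M$ and at most $\epsilon\ell$ chunks in all, (14) and (15) bound its rate of acquiring a chunk of $M$ by

$$\rho=2(1+2\epsilon)^2\ell/m .$$

It makes more than $\epsilon\ell$ downloads by age $a$ with probability at most $e^{-\epsilon\ell/6}$. So at time $t$ it has no chunk of $M$ with probability at least $e^{-\rho a}-e^{-\epsilon\ell/6}$.

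Integrate over $a$ in (5), and use $\rho\ell\ge2\ln^2m$. Uniformly in $M$ and $t$, we get

$$\varphi(M)\ge\frac{1-o(1)}{\rho\,n}\ge\frac{1-o(1)}{2(1+2\epsilon)^3\,\ell}.\tag{16}$$

The mass that lacks at least $\ell$ chunks has derivative at least $1-u_\ell$. Hence, on $\mathcal G$,

$$\int_0^{m/\epsilon}u_\ell\,dt\ge\frac m\epsilon-n(m/\epsilon)\ge(1-3\epsilon)\frac m\epsilon .$$

Insert this and (16) into (11), and average over $[0,m/\epsilon]$. This yields

$$\langle w\rangle\ge(1-o(1))\frac{1-3\epsilon}{2(1+2\epsilon)^3}\sum_{\sqrt m\ln m\le\ell\le m}\frac1\ell .$$

The sum is $(\frac12-o(1))\ln m$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## VII. Conclusion

For large files under heavy load, the best possible mean sojourn time is $m+1+o(1)$ with one source per contact, and $m+o(1)$ with any fixed larger number. These values are compatible with stability at every arrival rate, but not with equal chunk frequencies. For every threshold $T=o(\lambda)$, mode-suppression stays at least of order $\ln m$ above the optimum with one source, and at least $1/7-o(1)$ above it with three.

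The results are asymptotic. The constants in the wish-list policy were chosen for ease of proof, and we make no claim about its performance for moderate $m$ or $\lambda$. We also do not claim that the exponent $1/3$ or the constants in Theorems 12 and 13 are sharp.
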